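\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\defi}{\triangleq}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\Lex}{\mathcal{L}_{\rm ex}}
\newcommand{\Lco}{\mathcal{L}_{\rm co}}

\begin{document}
\title{An Online Convex Mixture Learns a Perfect Expert\\ Among Five Algorithms but Not Among Six}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the online algorithm that combines $N$ experts with softmax weights and trains these weights by gradient steps on the squared error. For two experts whose weights stay away from zero, Donmez, Tunc and Kozat bounded its accumulated loss on every bounded sequence by a multiple of the loss of the best convex combination plus a constant. We determine how far this guarantee extends when both restrictions are dropped. For every $N\ge3$, we find the worst-case loss as a function of the data length $n$, the learning rate and the loss of the competitor, up to factors that depend only on $N$. The exponents are given by partial Wallis products. When one expert makes no error, the worst-case loss has order $n^{1/3}$, $n^{3/5}$ and $n^{29/35}$ for three, four and five experts. When a convex combination makes no error, the orders are $n^{1/2}$, $n^{7/10}$ and $n^{61/70}$. From six experts on, the loss is linear in $n$ even with a perfect expert, and decreasing the learning rate does not help. All results hold for the discrete-time algorithm on individual sequences.
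\end{abstract}

\section{Introduction}
Combining several algorithms that run in parallel is a standard way to cope with an unknown data model, both in online learning \cite{clw,kw} and in adaptive filtering \cite{convex,survey}. A widely used rule writes the weight of one of two algorithms as the sigmoid of an auxiliary variable, which is trained by stochastic gradient descent \cite{convex}. For more algorithms, the sigmoid is replaced by the softmax function \cite{multi,survey}. Donmez, Tunc and Kozat \cite{dtk} (see also \cite{ozkan}) analyzed the two-expert rule without statistical assumptions. They proved a bound of the form $c_1L+c_2$ on its accumulated loss, where $L$ is the loss of the best convex combination, under the proviso that both weights always stay above some $\lambda^+>0$. The exponentiated gradient algorithm has a bound of this form for any number of experts and with no proviso \cite{kw}. It is therefore natural to ask how much of the bound of \cite{dtk} survives in that generality.

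The closest later work concerns gradient descent under a change of variables. If the change of variables is compatible with a mirror map, then gradient descent imitates mirror descent \cite{amid} and has regret $O(n^{2/3})$ under smoothness assumptions \cite{ghai}. Barakat et al.\ \cite{barakat} improved this to $O(\sqrt n)$. They also constructed an incompatible change of variables for which linear losses force linear regret. For the softmax function itself, linear growth of the regret of policy gradient was observed numerically in \cite{neurd}, and the slow recovery of a small weight is quantified in \cite{mei,xu}. These results do not say how small the weight of a good expert can become, starting from uniform weights, while that expert continues to predict well. This is the question that decides whether a bound like that of \cite{dtk} exists.

In this paper, we answer it with matching upper and lower bounds. Either restriction of \cite{dtk} can be removed alone at little cost. When both are removed, the loss grows polynomially even if an expert is perfect. In that case the time-averaged loss is guaranteed to vanish if and only if $N\le5$. To our knowledge, neither this threshold nor the exponents were known. Our upper bound follows the progress method of \cite{clw,kw,dtk}. The conservation of the sum of the auxiliary variables, and potentials that are exponential in them, are familiar from softmax policy gradient, e.g., \cite{baudry}. The new elements are a potential with one term for each subset of the experts, and sequences that suppress the experts one after another.

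Section~\ref{sec:problem} defines the algorithm and its worst-case loss. Section~\ref{sec:analysis} states the result as a theorem, proves the upper bounds, and then gives the lower bounds as a lemma. Section~\ref{sec:examples} works out special cases, and Section~\ref{sec:conclusion} concludes.

\section{Problem Description}\label{sec:problem}
At time $t$, the $N$ experts produce estimates $\vx_t\defi[\hat y_{1,t}\;\cdots\;\hat y_{N,t}]^T$ of a desired signal $y_t$. All these values lie in $[-Y,Y]$ and are otherwise arbitrary. The mixture outputs
\[
\hat y_t=\sum_{i=1}^N w_{i,t}\hat y_{i,t},\qquad w_{i,t}=\frac{\exp(\rho_{i,t})}{Z_t},\qquad Z_t\defi\sum_{i=1}^N\exp(\rho_{i,t}),
\]
with error $e_t=y_t-\hat y_t$. It starts from $\rho_{i,1}=0$ and takes a gradient step on $e_t^2/2$,
\begin{equation}
\rho_{i,t+1}=\rho_{i,t}+\mu e_t w_{i,t}(\hat y_{i,t}-\hat y_t). \label{eq:update}
\end{equation}
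For $N=2$, the difference $\rho_{1,t}-\rho_{2,t}$ follows the recursion of \cite[Table~I]{dtk} with learning rate $2\mu$. We neither clip the weights nor assume a lower bound on them.

The increments in \eqref{eq:update} sum to zero over $i$. Hence the variables $v_{i,t}\defi\exp(-\rho_{i,t})$ satisfy
\begin{equation}
\prod_{i=1}^N v_{i,t}=1,\qquad Z_t=\sum_{i=1}^N\frac1{v_{i,t}}\ge N,\qquad w_{i,t}v_{i,t}=\frac1{Z_t}. \label{eq:cons}
\end{equation}

The loss of the mixture is $L_n(\hat y,y)\defi\sum_{t=1}^n e_t^2$. The loss of a fixed probability vector $\vu$ is $L_n(\vu)\defi\sum_{t=1}^n(y_t-\vu^T\vx_t)^2$. We consider two worst-case losses:
\begin{itemize}
\item $\Lex(n,L)$ is the supremum of $L_n(\hat y,y)$ over all sequences on which some single expert has loss at most $L$.
\item $\Lco(n,L)$ is the supremum over all sequences on which some convex combination $\vu$ has loss at most $L$.
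\end{itemize}
These are the best possible right hand sides of a deterministic loss bound in terms of $n$ and $L$.

Throughout, $c$ and $C$ are positive constants that depend only on $N$ and may change from line to line. We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ if also $g\lesssim f$. We put $(x)_+\defi\max\{x,0\}$.

\section{A Worst-Case Analysis}\label{sec:analysis}
The result is expressed through the product
\[
W_N\defi\prod_{k=2}^{N-1}\frac{2k}{2k-1},\qquad W_3=\frac43,\quad W_4=\frac85,\quad W_5=\frac{64}{35},\quad W_6=\frac{128}{63}.
\]

\noindent{\bf Theorem:} Let $N\ge3$ and $0<\mu Y^2\le1/4$. For all $n\ge1$ and $L\ge0$, the algorithm \eqref{eq:update} satisfies
\begin{equation}
\Lex(n,L)\asymp nY^2\,Q,\qquad \Lco(n,L)\asymp nY^2\,Q^{3/4}, \label{eq:theorem}
\end{equation}
where
\[
Q\defi\min\left\{1,\;(1+\mu Y^2n)^{W_N-2}\,(1+\mu L)^{W_N}\right\}.
\]

Table~\ref{tab:orders} lists the resulting orders. Since $W_N>2$ exactly when $N\ge6$, we then have $Q=1$ for every $\mu$, even for $L=0$. For three, four and five experts and fixed $\mu$, the time-averaged loss is guaranteed to vanish exactly when $L$ is $o(n^{1/2})$, $o(n^{1/4})$ and $o(n^{3/32})$, respectively. The lower bounds in the table also hold for any fixed $\mu>1/(4Y^2)$, because signals of smaller amplitude are admissible.

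\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $N=3$ & $N=4$ & $N=5$ & $N\ge6$\\ \hline
$\Lex(n,L)$ & $n^{1/3}(1+L)^{4/3}$ & $n^{3/5}(1+L)^{8/5}$ & $n^{29/35}(1+L)^{64/35}$ & $n$\\ \hline
$\Lco(n,L)$ & $n^{1/2}(1+L)$ & $n^{7/10}(1+L)^{6/5}$ & $n^{61/70}(1+L)^{48/35}$ & $n$\\ \hline
\end{tabular}
\caption{Worst-case loss for fixed $\mu$ and $Y$. Each entry is capped at $n$.}
\label{tab:orders}
\end{table}

\noindent{\bf Proof:} We prove the upper bounds here. The lower bounds are a special case of the lemma that follows. Dividing the signals by $Y$ and replacing $\mu$ by $\mu Y^2$, we assume $Y=1$.

Both directions use the same scales. For parameters $T,B\ge1$, define $A_N,\ldots,A_2$ and the associated $a_k$, $\eta_k$ by
\begin{equation}
A_N=B,\qquad TA_k=(TA_{k+1})^{\frac{2k}{2k-1}},\qquad a_k\defi A_k^{k-1},\qquad \eta_k\defi\sqrt{A_k/T}. \label{eq:scales}
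\end{equation}
Also let $A\defi T^{1/4}A_2^{3/4}$ and $\eta\defi\sqrt{A/T}$. Substitution gives
\begin{equation}
B=A_N\le\cdots\le A_2=T^{W_N-1}B^{W_N},\qquad a_{k+1}=\eta_ka_k,\qquad a_3=A\eta^2. \label{eq:rel}
\end{equation}
If $A_2\le T$, then $A_2\le A\le T$ and $\eta\le1$.

Put $\tau\defi\mu n$ and $b\defi1+\mu L$. The trivial bound $L_n(\hat y,y)\le4n$ settles the case $\tau<1$, so let $\tau\ge1$. We will choose $T\asymp\tau$ and $B\asymp b$, so that $Q\asymp\min\{1,A_2/T\}$. It then suffices to show, when $A_2\le T$, that $\mu L_n(\hat y,y)\lesssim A_2$ if the competitor is a single expert and $\mu L_n(\hat y,y)\lesssim A$ in general.

Fix $\vu$ with $L_n(\vu)\le L$, and label the experts so that $u_1\ge u_2\ge\cdots\ge u_N$. Let $\varepsilon_t\defi y_t-\vu^T\vx_t$, so that $\mu\sum_t\varepsilon_t^2\le b$. We drop the time index, mark values at time $t+1$ by a prime, and write $\Delta f=f'-f$. Every set $S$ of experts below contains expert $1$.

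\medskip\noindent{\it Step 1: A progress inequality.}
Let $d_i\defi\hat y_i-\hat y$ and $\delta_i\defi\Delta\rho_i=\mu ew_id_i$. From $|e|\le2$ and $|d_i|\le2(1-w_i)$, we have $|\delta_i|\le\mu\le1/4$ and $w_id_i^2\le1$. Define
\[
\Phi_S\defi\sum_{i\in S}u_iv_i,\qquad \theta_S\defi\frac1{Z\Phi_S},\qquad U_S\defi\sum_{j\notin S}u_j,\qquad \varepsilon_S\defi\varepsilon+\sum_{j\notin S}u_jd_j .
\]
Then $\sum_{i\in S}u_id_i=e-\varepsilon_S$ and $|\varepsilon_S|\le|\varepsilon|+2U_S$. We use \eqref{eq:cons} and the inequality $-x\le\exp(-x)-1\le-x+x^2$ for $|x|\le1$. They give, for some $r\in[0,1]$,
\[
\Delta\Phi_S=\frac\mu Z\left(-e^2+e\varepsilon_S+r\mu e^2\right).
\]
Since $e\varepsilon_S\le e^2/4+\varepsilon_S^2$ and $\mu\le1/4$,
\begin{equation}
\Delta\Phi_S\le\frac\mu Z\left(-\frac{e^2}2+\varepsilon_S^2\right),\qquad |\Delta\Phi_S|\le\frac{2\mu}Z\left(e^2+\varepsilon_S^2\right). \label{eq:phi}
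\end{equation}
The same inequality gives $\Delta v_i\le5\mu/Z\le3\mu$. Therefore, up to time $n+1$,
\begin{equation}
(1+3\tau)^{-(N-1)}\le v_i\le1+3\tau. \label{eq:range}
\end{equation}
By \eqref{eq:phi}, $\Delta\ln\Phi_S\le\mu\theta_S(-e^2/2+\varepsilon_S^2)$. Initially $\Phi_S\le1$, and at all times $\Phi_S\ge v_1/N$ and $\theta_S\le N$. Summing over $t$ and using \eqref{eq:range} yields
\begin{equation}
\mu\sum_t\theta_Se^2\lesssim\ln(2+\tau)+b+\tau U_S^2. \label{eq:log}
\end{equation}
This bound is useful only in rounds where $\theta_S$ is not small. The next two steps deal with the other rounds.

\medskip\noindent{\it Step 2: A potential for each subset.}
For $|S|=k\ge2$, define
\[
P_S\defi\frac{\Phi_S^k}{\prod_{i\in S}v_i},\qquad H_S\defi\theta_SP_S,\qquad \xi_S\defi\sum_{j\notin S}\left(u_j+\frac{\Phi_S}{v_j}\right).
\]
Here $H_S$ will be the rate at which the loss decreases $P_S$, and $\xi_S$ measures the disturbance from the experts outside $S$. Since $\Phi_{S\cup\{j\}}/v_j=u_j+\Phi_S/v_j$ and $\Phi_{S\cup\{j\}}\ge\Phi_S$,
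\begin{equation}
\xi_SP_S\le\sum_{j\notin S}P_{S\cup\{j\}},\qquad \xi_SH_S\le\sum_{j\notin S}H_{S\cup\{j\}}. \label{eq:add}
\end{equation}
Moreover, $P_S\theta_S^{k-1}=\sum_{i\in S}u_i\prod_{l\in S\setminus\{i\}}w_l\le1$, so that
\begin{equation}
H_S\le P_S^{(k-2)/(k-1)}. \label{eq:HP}
\end{equation}

We next bound the increments. We have $|\varepsilon_S|\le|\varepsilon|+2\xi_S$. Since $w_j=\theta_S\Phi_S/v_j$, we also have
\begin{equation}
\sum_{j\notin S}|\delta_j|\le2\mu\theta_S|e|\xi_S\le\mu\theta_S\left(\frac{e^2}2+2\xi_S^2\right). \label{eq:out}
\end{equation}
Using $\sum_i\delta_i=0$, \eqref{eq:phi}, \eqref{eq:out} and $k\ge2$,
\[
\Delta\ln P_S=k\,\Delta\ln\Phi_S-\sum_{j\notin S}\delta_j\le\mu\theta_S\left(-\frac{e^2}2+C\varepsilon^2+C\xi_S^2\right).
\]
Because $|\delta_i|\le1/4$, we have $P_S'\asymp P_S$ and $\xi_S'\asymp\xi_S$. Also, $\Delta P_S\le P_S'\,\Delta\ln P_S$, and the relative change of $\Phi_S/v_j$ is at most $C(|\Delta\Phi_S|/\Phi_S+|\delta_j|)$ in absolute value. Hence
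\begin{align}
\Delta P_S&\le\mu H_S\left(-ce^2+C\varepsilon^2+C\xi_S^2\right), \label{eq:dP}\\
|\Delta\xi_S|&\le C\mu\theta_S\xi_S\left(e^2+\varepsilon^2+\xi_S^2\right). \label{eq:dxi}
\end{align}

We switch the potential off when the disturbance is large. For constants $p\ge0$ and $\gamma>0$, let
\[
G\defi f\chi,\qquad f\defi(P_S-p)_+,\qquad \chi\defi(1-\xi_S/\gamma)_+ .
\]
Let $I=1$ if $\xi_S\le\gamma/2$ and $P_S,P_S'\ge p$, and let $I=0$ otherwise. We claim that, with $c$ and $C$ independent of $p$ and $\gamma$,
\begin{equation}
\Delta G\le\mu H_S\left(-cIe^2+C\frac{\xi_S}\gamma e^2+C\varepsilon^2+C\gamma^2\right). \label{eq:dG}
\end{equation}
To see this, write $\Delta G=\chi\,\Delta f+f'\Delta\chi$. The first term equals $q\,\Delta P_S$ for some $q\in[0,1]$, where $q=0$ if $\xi_S\ge\gamma$ and $q\ge1/2$ if $I=1$. It is therefore covered by \eqref{eq:dP}. The second term vanishes unless $\min\{\xi_S,\xi_S'\}<\gamma$, in which case $\xi_S\lesssim\gamma$. It is at most $P_S'|\Delta\xi_S|/\gamma$, and is therefore covered by \eqref{eq:dxi}.

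\medskip\noindent{\it Step 3: Combining the subsets.}
For a constant $\Gamma\ge2N$, define
\[
\Psi\defi\sum_{|S|\ge2}\frac{P_S}{a_{|S|}}\left(1-\frac{\xi_S}{\Gamma\eta_{|S|}}\right)_+,\qquad h\defi\max_{|S|\ge2}\frac{H_S}{a_{|S|}}.
\]
By \eqref{eq:add} and \eqref{eq:rel}, every set of size $k$ satisfies
\begin{equation}
\xi_SH_S\le N\eta_ka_kh, \label{eq:xih}
\end{equation}
where the left side is zero if $k=N$. In particular, a set that attains $h$ has $\xi_S\le N\eta_k\le\Gamma\eta_k/2$. The same argument applies to a set that maximizes $P_S/a_{|S|}$, which shows that $P_S/a_{|S|}\le2\Psi$ for all $S$.

Suppose that $\Psi\le2^N$ in the current round. Then \eqref{eq:HP} gives $H_S/a_k\le2^{N+1}/A_k$. Apply \eqref{eq:dG} to each term of $\Psi$, with $p=0$ and $\gamma=\Gamma\eta_k$. The set attaining $h$ has $I=1$. Using \eqref{eq:xih}, $A_k\ge B$ and $\eta_k^2/A_k=1/T$, we obtain
\[
\Delta\Psi\le\mu\left(-c+\frac C\Gamma\right)he^2+C\mu\left(\frac{\varepsilon^2}B+\frac{\Gamma^2}T\right).
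\]
We fix $\Gamma$ large enough, depending only on $N$, to get
\[
\Delta\Psi\le-c\mu he^2+C_1\mu\left(\frac{\varepsilon^2}B+\frac1T\right),
\]
where $C_1\ge1$ does not depend on $T$ or $B$.

Now choose $T=C_1\tau$ and $B=C_1b$. The last term then sums to at most $2$ over all rounds. Initially $\Psi\le2^{N-1}$, so by induction $\Psi\le2^{N-1}+2\le2^N$ at all times. Telescoping gives
\begin{equation}
\mu\sum_the^2\lesssim1. \label{eq:main}
\end{equation}

\medskip\noindent{\it Step 4: The best expert.}
For $j\ne1$, we have $H_{\{1,j\}}=u_1w_j+u_jw_1\ge w_j/N$. Thus $h\gtrsim1/A_2$ whenever $w_1\le1/2$. By \eqref{eq:main}, these rounds contribute at most $CA_2$ to $\mu L_n(\hat y,y)$.

In the other rounds, $\theta_{\{1\}}=w_1/u_1>1/2$, and we use \eqref{eq:log} with $S=\{1\}$. Since $\ln(2+\tau)+b\lesssim T^{1/3}B\le A_2$ and $U_{\{1\}}\le Nu_2$,
\begin{equation}
\mu L_n(\hat y,y)\lesssim A_2+Tu_2^2. \label{eq:expert}
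\end{equation}
A single expert has $u_2=0$, which proves the upper bound on $\Lex$.

\medskip\noindent{\it Step 5: The best convex combination.}
Let $A_2\le T$. If $u_2\le\eta$, then \eqref{eq:expert} already gives $\mu L_n(\hat y,y)\lesssim A$. So let $u_2>\eta$, and put $S=\{1,2\}$ and $R\defi u_2v_2/(u_1v_1)$. Then
\[
P_S=u_1u_2\left(R+2+\frac1R\right),\qquad H_S=u_2w_1\left(1+\frac1R\right),\qquad \theta_S=\frac{w_1}{u_1(1+R)},
\]
and \eqref{eq:xih} reads
\begin{equation}
\xi_SH_S\le NA\eta^2h. \label{eq:pair}
\end{equation}
The rounds with $w_1\le1/2$ were bounded in Step 4. We split those with $w_1>1/2$ into three classes and show that each contributes at most $CA$ to $\mu L_n(\hat y,y)$.

(i) $\xi_S>\eta/2$. Since $H_S>\eta/2$, \eqref{eq:pair} gives $h\ge1/(4NA)$, and \eqref{eq:main} applies.

(ii) $\xi_S\le\eta/2$ and $R\le4$. Here $\theta_S\ge1/10$. If this class is nonempty, then $U_S\le\eta/2$, because $U_S\le\xi_S$. Hence the right side of \eqref{eq:log} is at most $CA$.

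(iii) $\xi_S\le\eta/2$ and $R>4$. Take $G$ with $p=9u_1u_2/2$ and $\gamma=\eta$, so that $G=0$ for $1/2\le R\le2$. Let $\tilde G=G$ if $R\ge1$, and $\tilde G=0$ otherwise. In one round, $R$ changes by a factor of at most $\exp(1/2)<2$. Consequently, $\Delta\tilde G=\Delta G$ in rounds with $R\ge1$, and $\Delta\tilde G=0$ in the others. Initially $R\le1$ and $\tilde G=0$, so the sum of $\Delta G$ over the rounds with $R\ge1$ is nonnegative.

In all of these rounds $H_S\le2u_2$. In class (iii), moreover, $I=1$ and $H_S\ge u_2/2$. Summing \eqref{eq:dG} and using \eqref{eq:pair} gives
\[
u_2\,\mu\sum_{t\in{\rm(iii)}}e^2\lesssim A\eta\,\mu\sum_the^2+u_2\left(b+\tau\eta^2\right).
\]
By \eqref{eq:main} and $\eta<u_2$, the right side is at most $Cu_2A$. This proves the upper bound on $\Lco$. $\Box$

\medskip
The following lemma shows that neither upper bound can be improved. It also covers learning rates that decrease with time, and these may be chosen with knowledge of $n$ and $L$.

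\medskip
\noindent{\bf Lemma:} Let $N\ge3$, $n\ge1$ and $L\ge0$. Suppose that \eqref{eq:update} is run with prescribed rates $1/(4Y^2)\ge\mu_1\ge\cdots\ge\mu_n>0$, and define $Q$ with their average $\mu$. Then there is a sequence on which a single expert has loss at most $L$ and $L_n(\hat y,y)\gtrsim nY^2Q$. There is also a sequence on which a convex combination has loss at most $L$ and $L_n(\hat y,y)\gtrsim nY^2Q^{3/4}$.

\medskip
\noindent{\bf Proof:} Again let $Y=1$ and $\tau=\mu n$. Let $c_0\le1$ be a small positive constant depending only on $N$, fixed in Step 4. If $c_0\tau<1$, take $y_t=\hat y_{1,t}=1$ and let all other experts output $0$. Then $|\rho_{i,t}|\le1/c_0$, so $e_t=1-w_{1,t}\gtrsim1$ in every round, and both claims follow.

Otherwise, use the scales \eqref{eq:scales} with
\[
T=c_0\tau,\qquad B=\min\left\{T,\,\max\left\{1,\frac{\mu L}{4N}\right\}\right\}.
\]
Either $B\asymp1+\mu L$, or $A_2\ge B=T$. In both cases $\min\{1,A_2/T\}\gtrsim Q$.

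We call the sum of the rates in a block of consecutive rounds its \emph{duration}. The first $m$ rounds have duration at least $m\mu$.

\medskip\noindent{\it Step 1: Steering at no cost to the competitor.}
Fix a probability vector $\vu$. Let $\vv(s)$, $0\le s\le1$, be a continuously differentiable path of positive vectors with $\prod_iv_i=1$, starting at the current state of the algorithm. Suppose that along the path
\[
|\dot v_i|\le V\ \text{ for all } i,\qquad Z\le\bar Z,\qquad \vu^T\dot{\vv}\le-D<0 .
\]
We claim that in any block of duration
\begin{equation}
\sigma\ge4\bar ZV^2/D, \label{eq:duration}
\end{equation}
admissible inputs can move the algorithm along the path to $\vv(1)$, such that in every round
\begin{equation}
\vu^T\vx_t=y_t,\qquad e_t^2\ge Z_tD/\sigma. \label{eq:steer}
\end{equation}

In round $t$, advance $s$ by $\alpha=\mu_t/\sigma$. Let $\vv$ and $\vv'$ be the current and next points, and put $\delta_i=\ln(v_i/v_i')$, so that $\sum_i\delta_i=0$. Since $D\le V$, we have $|v_i'-v_i|\le V\alpha\le1/(4\bar Z)\le v_i/4$. Hence $|v_i\delta_i|\le2V\alpha$. Also $v_i\delta_i\ge v_i-v_i'$, so $\sum_iu_iv_i\delta_i\ge D\alpha$. Choose
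\[
y_t=\Big(\frac{Z_t}{\mu_t}\sum_iu_iv_i\delta_i\Big)^{1/2},\qquad \hat y_{i,t}=\frac{Z_tv_i\delta_i}{\mu_ty_t}.
\]
By \eqref{eq:cons}, $\hat y_t=0$ and $e_t=y_t$, and the update adds exactly $\delta_i$ to $\rho_i$. Both parts of \eqref{eq:steer} follow by substitution. Finally, $\hat y_{i,t}^2\le4Z_tV^2/(D\sigma)\le1$, and therefore $|y_t|=|\vu^T\vx_t|\le1$.

\medskip\noindent{\it Step 2: Spending the loss of the competitor.}
This step is skipped if $B=1$. Otherwise, apply
\[
y_t=1,\qquad \hat y_{1,t}=-1,\qquad \hat y_{j,t}=\frac{w_{1,t}}{1-w_{1,t}}\quad(j\ge2).
\]
Then $\hat y_t=0$, the values $v_2,\ldots,v_N$ stay equal, and $K\defi v_1/v_2$ increases from $1$. We have $1/(NK)\le w_1\le1/N$, so the inputs are admissible, and
\[
\Delta K\ge K\,\Delta\ln K=\frac{N}{N-1}K\mu_tw_1\ge\frac{\mu_t}{N-1}.
\]
We stop at $K=B$, reducing $y_t$ in the last round to reach this value exactly. The block has duration at most $NB\le NT$, and hence at most $NB/\mu$ rounds. Any $\vu$ loses at most $4NB/\mu\le L$ on it. All later rounds use Step 1 and cost $\vu$ nothing.

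With $\phi\defi B^{(N-1)/N}$, the state is now $v_1=\phi$ and $v_2=\cdots=v_N=\phi/B$.

\medskip\noindent{\it Step 3: Suppressing the experts one at a time.}
For the first claim, let
\[
u_1=1,\qquad M_k=\min\{A_k,T\}\quad(2\le k\le N).
\]
For the second claim we may assume $A_2\le T$, since otherwise the first sequence will have loss of order $n$. We then let
\[
u_3=2^{-N-1}\eta,\quad u_1=1-u_3,\qquad M_k=A_k\quad(k\ge3),\qquad M_2=A\eta=a_3/\eta .
\]
The other entries of $\vu$ are zero. In both cases $B=M_N\le\cdots\le M_2\le T$, and $M_k^{2k-1}\le TM_{k+1}^{2k}$ by \eqref{eq:scales} and \eqref{eq:rel}. Hence, for $2\le k<N$,
\[
V_k\defi\frac{2\phi M_k^{k-1}}{M_{k+1}^k}\qquad\text{satisfies}\qquad \frac{2\phi}{M_{k+1}}\le V_k\le2\phi\sqrt{\frac T{M_k}} .
\]
For the second claim, $V_2=2\phi/\eta$.

Define \emph{state $k$} by
\[
v_1=2^{k-N}\phi,\qquad v_2=\cdots=v_k=\phi/M_k,\qquad v_{j+1}=V_j\quad(k\le j<N).
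\]
Step 2 ends in state $N$. By the choice of $V_k$, every state has $\prod_iv_i=1$.

To pass from state $k+1$ to state $k$, decrease $v_1$ linearly to half its value and increase $v_{k+1}$ linearly to $V_k$. The later coordinates stay fixed. The common value $g(s)$ of $v_2,\ldots,v_k$ is determined by keeping $g^{k-1}v_1v_{k+1}$ constant. The product $v_1v_{k+1}$ lies between half its initial value and twice its final value, so
\[
g(1)/2\le g\le2g(0)\le2\min\{\phi,v_{k+1}\}.
\]
Furthermore, $(k-1)\dot g=g\,(|\dot v_1|/v_1-\dot v_{k+1}/v_{k+1})$ and $|\dot v_1|\le v_1$. This gives $-2V_k\le\dot g\le2\phi$.

We always have $\dot v_1\le-2^{2-N}\phi$ and $u_1\ge1/2$. For the second claim, $\dot v_3\le2\phi/\eta$ in every passage, so $u_3\dot v_3\le2^{-N}\phi$. Thus Step 1 applies with
\[
V=4\phi\sqrt{T/M_k},\qquad \bar Z=CM_k/\phi,\qquad D=2^{-N}\phi .
\]
By \eqref{eq:duration}, each passage can be made in a block of duration at most $CT$.

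\medskip\noindent{\it Step 4: Collecting the loss.}
The constants in the duration bounds above and below do not depend on $c_0$. We choose $c_0$ so small that these bounds add up to at most $\tau/4$. Then state $2$ is reached within $n/4$ rounds. We use all remaining rounds as one final block, whose duration $\sigma$ lies in $[3\tau/4,\tau]$.

For the first claim, decrease $v_1$ linearly to half its value, keeping $v_1v_2$ and the other coordinates fixed. Along this path $Z\asymp M_2/\phi$, and we can take $V\asymp D\asymp\phi$. So \eqref{eq:duration} requires a duration of at most $CM_2\le CT$. By \eqref{eq:steer}, every round of the final block has $e_t^2\gtrsim M_2/\tau\gtrsim Q$.

For the second claim, let $v_3(s)=(2\phi/\eta)(1-s/4)$ and keep $v_4,\ldots,v_N$ fixed. This forces
\[
\pi\defi v_1v_2=\frac{2^{2-N}\phi^2}{A\eta\,(1-s/4)},\qquad\text{so that}\qquad \pi\le\phi^2,\quad 0\le\dot\pi\le\pi/3 .
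\]
Let $v_2-v_1$ increase at the constant speed $\Lambda\defi4\phi/\eta$. The product and the difference determine smooth positive functions $v_1$ and $v_2$. Initially $|v_2-v_1|\le\phi$, so $v_1,v_2\le\sqrt\pi+\phi+\Lambda\le2\Lambda$. It follows that $\dot\pi\le\Lambda v_1$, and
\[
\dot v_1=\frac{\dot\pi-\Lambda v_1}{v_1+v_2}\in[-\Lambda,0],\qquad \dot v_2=\dot v_1+\Lambda\in[0,\Lambda].
\]
Also $v_1,v_2\ge\pi/(2\Lambda)\gtrsim\phi/A$, and the other coordinates are at least $\phi/A$. Thus Step 1 applies with
\[
V=\Lambda,\qquad \bar Z=CA/\phi,\qquad D=u_3|\dot v_3|=2^{-N-2}\phi,
\]
and it requires a duration of at most $CA/\eta^2=CT$.

For $s\ge1/2$, we have $v_2\ge\Lambda/2-\phi\ge\Lambda/4$, so $Z\ge v_2/\pi\gtrsim A/\phi$. Since the rates are nonincreasing and $n\ge4\tau\ge4$, at least $n/4$ rounds of the final block start at $s\ge1/2$. By \eqref{eq:steer}, each of them has
\[
e_t^2\gtrsim A/\tau\asymp(A_2/T)^{3/4}\gtrsim Q^{3/4}.
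\]
This proves the lemma, and with it the lower bounds in \eqref{eq:theorem}. $\Box$

\section{Examples}\label{sec:examples}
We first show that polynomial loss appears only when both restrictions of \cite{dtk} are dropped, and then trace the construction for six experts. We take $Y=1$ and a constant rate $\mu\le1/4$.

In the first case, let $N$ be arbitrary and keep the proviso that $w_{i,t}\ge\lambda^+$ for all $i$ and $t$. Some $v_i$ is at least $1$, so \eqref{eq:cons} gives $N\le Z\le1/\lambda^+$. Summing \eqref{eq:phi} with $S=\{1,\ldots,N\}$ yields, for every $\vu$,
\[
L_n(\hat y,y)\le\frac2{\lambda^+}\left(\frac{L_n(\vu)}N+\frac1\mu\right).
\]
This has the same form as the bound of \cite{dtk}.

In the second case, let $N=2$ and drop the proviso. With $\rho=\rho_1-\rho_2$, consider
\[
J=u_1\left(\exp(-\rho)-\rho\right)+u_2\left(\exp(\rho)+\rho\right).
\]
Up to an additive constant, this is the Bregman divergence that the correspondence of \cite{amid} assigns to the sigmoid. We have $dJ/d\rho=(w_1-u_1)/(w_1w_2)$ and $\Delta\rho=2\mu ew_1w_2(\hat y_1-\hat y_2)$. The expansion used for \eqref{eq:phi} gives
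\[
\Delta J\le-2\mu e(e-\varepsilon)+16\mu^2e^2\left(u_1w_1w_2^3+u_2w_1^3w_2\right)\le\mu\left(-e^2+2\varepsilon^2\right),
\]
because $w(1-w)^3\le1/8$ on $[0,1]$. Initially $J=1$, and always $J\ge-|\rho|$. By \eqref{eq:range}, which also holds for $N=2$,
\[
L_n(\hat y,y)\le2L_n(\vu)+\frac{1+2\ln(1+3\mu n)}\mu .
\]
For two experts, removing the proviso therefore costs at most a logarithmic term.

In the third case, let $N=6$ and $L=0$, and fix $\mu$. Expert $1$ is perfect, so $\Delta\rho_1=\mu w_1e^2\ge0$ in every round. The sequence of the lemma keeps $\rho_1$ bounded while it raises $v_6$, $v_5$ and $v_4$, in turn, to the orders $n^{4/9}$, $n^{23/63}$ and $n^{5/21}$. The sum of the $\rho_i$ is conserved, so the remaining imperfect experts gain what the suppressed ones lose. The weight of the perfect expert falls to the orders
\[
n^{-1/9},\qquad n^{-17/63},\qquad n^{-11/21}.
\]
Suppressing expert $3$ then takes it to order $1/n$, and the mixture has an error of constant size in all remaining rounds. With five experts there is one passage fewer, and the same procedure stops at $n^{-29/35}$. The theorem shows that no other sequence causes a loss of larger order.

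\section{Conclusion}\label{sec:conclusion}
We determined the worst-case loss of the unclipped gradient-trained convex mixture of $N\ge3$ experts for $\mu Y^2\le1/4$. The bounds are relative to both the best expert and the best convex combination, and they match up to factors depending only on $N$. Without its proviso on the weights, the guarantee of \cite{dtk} holds up to a logarithmic term for two experts, degrades polynomially for three, four and five, and fails completely for six or more. We did not optimize the dependence of the constants on $N$. The worst-case sequences depend on the data length and the learning rates, and clipped or normalized updates are not covered by our lower bounds.

\end{document}
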